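# How Much of the State Estimate Really Matters in Supervisor Reduction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor designed under full observation is usually implemented under partial observation by a subset construction followed by supervisor reduction. For a closed loop with $n$ states, the first step can produce $2^{\Omega(n)}$ states even when two states suffice in the end. We show that this step can be bypassed whenever a small implementation exists. Fix $k$, and suppose that some control equivalent feasible supervisor has $k$ states or, more generally, pairs each closed-loop state with at most $k$ of its own states. Then a control equivalent feasible supervisor, not necessarily a minimum one, can be built in time $2^{O(\sqrt n\log n)}$ times a polynomial in the input length. The algorithm searches a list of coarse observers, one of which fits inside any given small supervisor. For fixed $k\ge2$, the trade-off between the length of the list and the size of its members is optimal up to logarithmic factors in the exponents. We also show that, for every $\varepsilon\in(0,1)$, it is NP-hard to tell whether three states suffice or $2^{2^{(\log n)^{1-\varepsilon}}}$ are needed. Under the Exponential Time Hypothesis, there is a constant $\kappa$ for which the exponent in our running time cannot be lowered to $n^{1/(\log\log n)^{\kappa}}$, already for $k=3$.

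## I. Introduction

A supervisor synthesized in the Ramadge-Wonham framework [1] often records far more about the plant than its decisions require. Supervisor reduction removes this surplus while preserving the closed-loop behavior. Vaz and Wonham [2] based reduction on control covers. Su and Wonham [3] gave a polynomial-time heuristic and proved that finding a minimum supervisor is NP-hard.

Su [4] extended the theory to partial observation and asked what information really matters in it. The central object there is the supervisor **SUPER**, obtained by subset construction on the closed loop, from which reduced supervisors are derived as quotients. The final result of [4] concerns a supervisor $S$ under full observation whose closed-loop behavior is observable [5]. It says that hiding events cannot make the minimum reduced supervisor smaller.

In this situation the route to a reduced supervisor passes through **SUPER**, which stores a whole state estimate. Sometimes this cost is unavoidable, since an observable behavior may require an exponentially large supervisor [6]. But the cost is also paid when almost all of the estimate is discarded afterwards. The same detour occurs in localization under partial observation [7], and Zhang and Shell [8] call for methods that avoid it in the reduction of nondeterministic filters. Two questions arise. **Q1:** if a small supervisor exists, how much of the estimate must a designer who does not know that supervisor retain? **Q2:** can the designer recognize efficiently whether partial observation is cheap?

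Call a feasible supervisor that is control equivalent to $S$ an *implementation*, and let $n$ be the number of closed-loop states. The *multiplicity* of an implementation is the largest number of its states that occur together with a single closed-loop state. A $k$-state implementation has multiplicity at most $k$, but implementations with many states can have small multiplicity too. Running times below omit a polynomial factor in the input length.

Our answer to **Q1** is that about $\sqrt n$ bits suffice when the multiplicity is bounded. If an implementation of multiplicity $k$ exists, we construct an implementation in time
$$2^{O(k^{3/2}\sqrt n\log n)}.$$
The same algorithm runs in time $2^{O(m^{3/4}\log n)}$ if the product of the closed loop with some implementation has $m$ states (Theorem 2). It needs neither $k$ nor $m$ as input. The size of its output obeys the same bounds and need not be minimum. The algorithm rests on a structural result that replaces **SUPER** by a list of much smaller observers (Theorem 1). For fixed $k\ge 2$ this list is optimal up to logarithmic factors in the exponents (Theorem 3).

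Our answer to **Q2** is negative unless P = NP, even when $S$ has two states (Theorem 4). It is NP-hard to distinguish a three-state implementation from a lower bound of $2^{2^{(\log n)^{1-\varepsilon}}}$ states. Under the Exponential Time Hypothesis (ETH), time $2^{n^{1/(\log\log n)^\kappa}}$ is not enough to find any implementation when a three-state one exists. These statements allow the alphabet to grow. They hold for six events if "three states" is replaced by "multiplicity at most three".

We know of no earlier $2^{o(n)}$ bound for the problem in **Q1**. Exhaustive search over $k$-state automata is faster when both $k$ and the alphabet are small, but it is exponential in the number of observable events, and bounded multiplicity does not bound the number of states. On-line control [9] avoids tabulating the observer but keeps the whole estimate. Abstract interpretation [10] uses over-approximation and may restrict the closed-loop behavior. On the negative side, the closest results concern the smallest automaton consistent with a finite sample [11], [12], where the gap cannot exceed the input size. The PSPACE-hardness results of [8] concern exact minimization in a model that lets the filter choose among outputs.

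Two ideas are borrowed. Describing a large unknown set by a short fingerprint, read in a canonical order, is the idea of the container method [13]–[15]; see [16] for algorithmic uses. Our task is to make such descriptions stable under the transitions of an automaton. Encoding constraints by series and parallel connections, and decoding lists at random, comes from hardness proofs for monotone satisfiability and label cut [17], [18].

Section II gives preliminaries. Section III answers **Q1**. Section IV proves the lower bounds and answers **Q2**. Section V concludes.

## II. Preliminaries on reduction under partial observation

All automata are deterministic and reachable unless stated otherwise, $|R|$ is the number of states of $R$, and logarithms are to base two. Let $G=(X,\Sigma,\xi,x_0,X_m)$ be a plant, where $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}=\Sigma_o\dot\cup\Sigma_{uo}$, and let $P_o:\Sigma^*\to\Sigma_o^*$ be the natural projection. We write $\xi(x,\sigma)!$ when a transition is defined.

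A *supervisor* is an automaton over $\Sigma$ in which every uncontrollable event is defined at every state. It is *feasible* if unobservable events label only selfloops. Equivalently, its strings with equal projections reach the same state.

An *instance* consists of $G$, the two partitions of $\Sigma$, and a supervisor $S$ that need not be feasible. Its closed loop is the synchronous product
$$H=G\|S=(Q,\Sigma,\theta,q_0,Q_m),\qquad n=|Q|\ge2 .$$
An *implementation* is a feasible supervisor $R$ with $L(G\|R)=L(H)$ and $L_m(G\|R)=L_m(H)$. Algorithms must output implementations as explicit transition tables.

We attach the four pieces of information of [3], [4] to each state $q=(x,z)\in Q$:

- $En(q)=\{\sigma\mid\theta(q,\sigma)!\}$;
- $D(q)=\{\sigma\mid\xi(x,\sigma)!\}\setminus En(q)$, which is a subset of $\Sigma_c$;
- $M(q)$ is true iff $q\in Q_m$;
- $T(q)$ is true iff $x\in X_m$.

A set $U\subseteq Q$ is *consistent* if all $q,q'\in U$ satisfy
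$$En(q)\cap D(q')=\varnothing\quad\text{and}\quad T(q)=T(q')\Rightarrow M(q)=M(q').$$

Let $Q_0$ be the set of states reached from $q_0$ by unobservable strings. For $\sigma\in\Sigma_o$, let $U\sigma$ be the set of states reached from $U$ by strings in $\sigma\Sigma_{uo}^*$. This operation is monotone in $U$ and extends to words. The *estimate* after $w\in\Sigma_o^*$ is
$$Q_0w=\{\theta(q_0,s)\mid s\in L(H),\ P_o(s)=w\}.$$
The nonempty estimates are the states of **SUPER**.

**Definition 1.** Let $R=(Y,\Sigma,\eta,y_0,Y_m)$ be an implementation. The *cell* of $y\in Y$ is
$$K(y)=\{\theta(q_0,s)\mid s\in L(H),\ \eta(y_0,s)=y\}.$$
The *multiplicity* and the *weight* of $R$ are
$$\mu(R)=\max_{q\in Q}|\{y\mid q\in K(y)\}|,\qquad m(R)=\sum_{y\in Y}|K(y)|.\qquad\Box$$

Thus $m(R)$ is the number of states of $H\|R$. We have $\mu(R)\le|R|$ and $n\le m(R)\le\mu(R)\,n$. Cells of different states are counted separately, even if they are equal as sets.

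**Proposition 1.** The cells of an implementation $R$ have the following properties.

1. Each cell is consistent and is closed under the unobservable transitions of $H$.
2. $Q_0\subseteq K(y_0)$. For $\sigma\in\Sigma_o$, we have $K(y)\sigma\subseteq K(\eta(y,\sigma))$ if $\eta(y,\sigma)!$, and $K(y)\sigma=\varnothing$ otherwise. $\Box$

*Proof:* The closure statement and property 2 hold because $L(H)\subseteq L(R)$ and unobservable events do not change the state of $R$.

For consistency, let $s,s'\in L(H)$ reach $q,q'$ in $H$ and the same state $y$ in $R$. If $\sigma\in En(q)$, then $\eta(y,\sigma)!$. Hence $s'\sigma\in L(G)$ implies $s'\sigma\in L(G\|R)=L(H)$, so $\sigma\notin D(q')$. If $T(q)$ and $T(q')$ are true, each of $M(q)$ and $M(q')$ is equivalent to $y\in Y_m$. If both are false, so are $M(q)$ and $M(q')$. $\blacksquare$

**Definition 2.** A *coarse observer* is an automaton over $\Sigma_o$ whose states are subsets of $Q$, with an initial state $W_0\supseteq Q_0$ and a total transition map $\omega$ such that $\omega(W,\sigma)\supseteq W\sigma$. It is *consistent* if all its states are consistent. It *fits inside* an implementation $R$ if each of its states is contained in some cell of $R$. $\Box$

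By Proposition 1, a coarse observer that fits inside an implementation is consistent. The subset construction, with the empty set included when it is reached, fits inside every implementation.

**Proposition 2.** A consistent coarse observer $O$ can be converted in polynomial time into an implementation with at most $|O|$ states. $\Box$

*Proof:* At a state $W$, disable the events in $\bigcup_{q\in W}D(q)$. Every other event follows $\omega$ if it is observable and is selflooped otherwise. Mark $W$ iff it meets $Q_m$. The reachable part $R$ of this automaton is a feasible supervisor.

Let $s\in L(H)\cap L(R)$ reach $q$ in $H$ and $W$ in $R$. By monotonicity, $q\in Q_0P_o(s)\subseteq W$. Suppose $s\sigma\in L(G)$. If $\sigma\in En(q)$, consistency shows that $\sigma$ is enabled at $W$. Otherwise $\sigma\in D(q)$, and it is disabled at $W$. Induction on $s$ gives $L(G\|R)=L(H)$.

If moreover $s\in L_m(G)$, then $T(q)$ is true. Every state in $Q_m$ also has $T$ true, so by consistency $W$ meets $Q_m$ iff $q\in Q_m$. Hence $L_m(G\|R)=L_m(H)$. $\blacksquare$

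We will use the following running example.

**Example 1.** Fix $\ell\ge1$ and $r\ge2$. The plant has states $x_0,x_1,\dots,x_\ell,x_\infty$ and $(i,j,b)$, where $1\le i\le\ell$, $1\le j\le r$ and $b\in\{0,1\}$. All states are marked. The transitions are:

- $g$ leads from $x_0$ to $x_\infty$, and $c$ is selflooped at both of these states;
- $a_i$ leads from $x_0$ to $x_i$, and $u_j$ leads from $x_i$ to $(i,j,0)$;
- $s_{ij}$ leads from $(i,j,b)$ to $(i,j,1)$, and is selflooped at $(i,j',b)$ for $j'\ne j$.

Only $c$ is controllable, and only the events $u_j$ are unobservable. The two-state supervisor $S$ marks both of its states and disables $c$ after $g$. We identify $Q$ with $X$, so $n=2+\ell(2r+1)$.

For $J\subseteq\{1,\dots,r\}$, the estimate after $a_i$ and the events $s_{ij}$, $j\in J$, contains
$$U_{i,J}=\{(i,j,1)\mid j\in J\}\cup\{(i,j,0)\mid j\notin J\}$$
and no other triples. So **SUPER** has at least $2^r$ states, which is $2^{\Omega(n)}$ for $\ell=1$.

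For $\pi\in\{1,\dots,r\}^\ell$, let $R_\pi$ have marked states $0$ and $1$, with $0$ initial. The events $g$ and $s_{i\pi(i)}$ lead to $1$, the event $c$ is disabled at $1$, and all other transitions are selfloops. Each $R_\pi$ is an implementation. It is minimum, because $\{x_0,x_\infty\}$ is inconsistent. The state $(i,\pi(i),b)$ lies only in the cell $K(b)$, and every other triple lies in both cells.

## III. Information that suffices to build a supervisor

We will enlarge estimates so that few different sets remain, while keeping each enlarged set inside a cell of an unknown implementation. This requires some knowledge of the cells. The point of this section is that very little is needed.

Fix positive integers $k,\tau,d$ and a set $E\subseteq Q$. The states in $E$ are allowed to lie in many cells; the reader may take $E=\varnothing$ at first. Write $U^\circ=U\setminus E$ and $N=\max(n,d)+1$.

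**Definition 3.** A *sketch* is a tuple $\mathcal A=(A_1,\dots,A_d)$ of subsets of $Q\setminus E$ such that each state belongs to at most $k$ of them. A set $U\subseteq Q$ is *small* if $|U^\circ|<2\tau$, and *large* otherwise. For a large set $U$, let
$$B(U)=\{i\mid |U^\circ\setminus A_i|<\tau\}.$$
The *rounding* of $U$ is
$$\rho(U)=\begin{cases}U&\text{if $U$ is small,}\\ U\cup\bigcap_{i\in B(U)}A_i&\text{if $U$ is large,}\end{cases}$$
where the intersection of an empty family is $Q$. The coarse observer $O_{\mathcal A}$ has initial state $\rho(Q_0)$ and transitions $\omega(W,\sigma)=\rho(W\sigma)$. $\Box$

Each $A_i$ should be thought of as the known part of a cell. We do not know which of the cells indexed by $B(U)$ contains $U$, so we add only states that are known to lie in all of them.

As an illustration, take Example 1 with $\ell=1$, $r\ge4$, $E=\varnothing$ and $k=\tau=d=2$. Let the sketch consist of the two cells of $R_\pi$. Each $U_{1,J}$ lies in one cell and has one state outside the other, so $B(U_{1,J})=\{1,2\}$. Rounding maps these $2^r$ sets to just two sets, which record whether $\pi(1)\in J$.

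**Proposition 3.** For every sketch and every large set $U$, we have $|B(U)|\le2k-1$. Moreover, $|O_{\mathcal A}|\le2^{|E|}N^{4k\tau}$. $\Box$

*Proof:* Each $A_i$ with $i\in B(U)$ contains more than $|U^\circ|-\tau\ge|U^\circ|/2$ states of $U^\circ$. Since $\sum_i|A_i\cap U^\circ|\le k|U^\circ|$, there are fewer than $2k$ such indices.

Every rounded set is the union of three parts. The first is the intersection in Definition 3, or $\varnothing$ if $U$ is small. It has at most $N^{2k-1}+1\le N^{2k}$ possible values. The second is $U\cap E$. The third consists of the states of $U^\circ$ outside the first part. It has at most $|B(U)|\tau$ elements if $U$ is large, and fewer than $2\tau$ if $U$ is small. So it has at most $N^{2k\tau}$ possible values. The total is at most $2^{|E|}N^{2k+2k\tau}\le2^{|E|}N^{4k\tau}$. $\blacksquare$

Every sketch therefore gives a small observer, but there are too many sketches to try. We will generate a suitable one from a short sequence of hints.

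To this end we construct $O_{\mathcal A}$ in a canonical order. Start a list with $U_1=Q_0$ and process its entries from left to right. When $\rho(U_j)$ has not occurred as the rounding of an earlier entry, append the sets $\rho(U_j)\sigma$, $\sigma\in\Sigma_o$, in a fixed order of events. We call the resulting finite list the *trace* of $\mathcal A$. The roundings of its entries are exactly the states of $O_{\mathcal A}$. The trace is computable in time $|O_{\mathcal A}|$ times a polynomial in $n$, $d$ and $|\Sigma|$.

**Definition 4.** A *hint* is a triple $(B,F,i)$ with $B\subseteq\{1,\dots,d\}$, $F\subseteq Q$, $|B|,|F|\le2k-1$ and $1\le i\le d$. To *apply* it to $\mathcal A$, find the first large entry $U$ of the trace such that $B(U)=B$ and $F\subseteq U$, and replace $A_i$ by $A_i\cup U^\circ$. If there is no such entry, or if the result is not a sketch, leave $\mathcal A$ unchanged. $\Box$

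There are at most $N^{4k-1}$ hints, and hence at most $N^{4kd}$ sequences of at most $d$ hints. Applying a hint requires no knowledge of an implementation.

**Proposition 4.** Let $R$ be an implementation with $m(R)<d\tau$, such that each state outside $E$ lies in at most $k$ cells. Then some sequence of fewer than $d$ hints transforms $(\varnothing,\dots,\varnothing)$ into a sketch $\mathcal A$ for which $O_{\mathcal A}$ fits inside $R$. $\Box$

*Proof:* We maintain the following invariant: the nonempty sets $A_i$ are assigned distinct states $y_i$ of $R$, with $A_i\subseteq K(y_i)\setminus E$. Any tuple satisfying the invariant is a sketch, and it has $\sum_i|A_i|\le m(R)$.

We show that, as long as $O_{\mathcal A}$ does not fit inside $R$, some hint preserves the invariant and increases $\sum_i|A_i|$ by at least $\tau$. The number of steps taken is then always at most $m(R)/\tau<d$, which proves the proposition. It also follows that some $A_i$ is still empty at every stage.

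1\. *The first unsafe entry.* If $U$ is large and $i\in B(U)$, then $A_i\neq\varnothing$, so $y_i$ is defined. Call $U$ *safe* if it is small, or if $U\subseteq K(y_i)$ for some $i\in B(U)$.

If $U$ is safe and lies in a cell, then $\rho(U)$ lies in a cell. This is clear for a small set. For a large set it follows from
$$\rho(U)\subseteq U\cup A_i\subseteq K(y_i).$$
By Proposition 1, each $\rho(U)\sigma$ then lies in a cell too. The first entry $Q_0$ lies in a cell, and every later entry has the form $\rho(U)\sigma$ for an earlier entry $U$. By induction, an entry lies in a cell whenever all earlier entries are safe.

If all entries are safe, $O_{\mathcal A}$ therefore fits inside $R$. Otherwise let $U^*$ be the first unsafe entry. It is large, and $U^*\subseteq K(y)$ for some $y$.

2\. *Naming this entry.* Let $B=B(U^*)$. Since $U^*$ is unsafe, for each $j\in B$ we can choose $q_j\in U^*\setminus K(y_j)$. Let $F=\{q_j\mid j\in B\}$. By Proposition 3, $|F|\le|B|\le2k-1$.

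Every large set $U$ with $B(U)=B$ and $F\subseteq U$ is unsafe, because $q_j$ prevents $U\subseteq K(y_j)$ for each $j\in B$. Hence $U^*$ is the first entry with these properties.

3\. *Progress.* If $y=y_i$ for some nonempty $A_i$, take this index $i$. Then $i\notin B$ because $U^*$ is unsafe, so $|(U^*)^\circ\setminus A_i|\ge\tau$. Otherwise take an index $i$ with $A_i=\varnothing$ and set $y_i=y$. In this case $|(U^*)^\circ\setminus A_i|\ge2\tau$.

In both cases the hint $(B,F,i)$ adds $(U^*)^\circ\subseteq K(y_i)$ to $A_i$. It preserves the invariant and adds at least $\tau$ states. $\blacksquare$

A hint thus costs $O(k\log N)$ bits and reveals at least $\tau$ new members of a cell. The transition structure of the closed loop supplies the rest of the information.

**Theorem 1.** Given an instance and integers $1\le k,\tau\le n$, one can construct a list of
$$n^{O(k^2n/\tau)}\ \text{ coarse observers, each with }\ n^{O(k\tau)}\ \text{ states,}$$
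such that, for every implementation $R$ with $\mu(R)\le k$, some member of the list fits inside $R$. The time needed is the product of these two bounds and a polynomial in the input length. $\Box$

*Proof:* Take $E=\varnothing$ and $d=\lfloor kn/\tau\rfloor+1\le2kn/\tau$, so that $N=n^{O(1)}$. Apply every sequence of at most $d$ hints to the empty sketch, and list the resulting observers. There are at most $N^{4kd}$ of them, and Proposition 3 bounds their sizes. Since $m(R)\le kn<d\tau$, Proposition 4 applies. $\blacksquare$

For fixed $k$ and $\tau=\lceil\sqrt n\rceil$, a member of the list is selected by $O(\sqrt n\log n)$ bits, and its state occupies $O(\sqrt n\log n)$ bits. We need not recognize the member that fits inside $R$. Any consistent member will do, and consistency is easy to test. This gives our main result.

**Theorem 2.** There is a deterministic algorithm that, given only an instance, returns an implementation whenever one exists. For every implementation $R$, with $\mu=\mu(R)$ and $m=m(R)$, the running time is at most
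$$2^{O(\beta\log n)},\qquad\beta=\min\{\mu\sqrt m,\ m^{3/4}\}\le\mu^{3/2}\sqrt n,$$
times a polynomial in the input length. The output has at most $2^{O(\beta\log n)}$ states. In particular, the exponent is $O(k^{3/2}\sqrt n\log n)$ if a $k$-state implementation exists. $\Box$

*Proof:* The algorithm works in rounds $b=1,\dots,n$. In round $b$ it tries all positive $k,\tau,d$ with $k\tau\le b$ and $kd\le b$, all sets $E$ with $|E|\le b$, and all sequences of at most $d$ hints applied to the empty sketch. When it finds a consistent observer, it stops and applies Proposition 2. If all rounds fail, it uses the subset construction, which is consistent whenever an implementation exists. So the algorithm is correct.

In every round $N=n+1$. By Proposition 3 and the count of hint sequences, rounds $1,\dots,b$ take time $n^{O(b)}$ times a polynomial, and their observers have $n^{O(b)}$ states.

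Given $R$, put
$$k=\min\{\mu,\lceil m^{1/4}\rceil\},\qquad\tau=\lceil\sqrt m\rceil,\qquad d=\tau+1,$$
and let $E$ consist of the states that lie in more than $k$ cells. If $k=\mu$, then $E$ is empty. Otherwise $k\ge m^{1/4}$, and $|E|\le m/k\le k\sqrt m$. These parameters satisfy the hypotheses of Proposition 4 and the restrictions of round $b^*=kd=O(\beta)$.

If $b^*\le n$, the algorithm stops by round $b^*$. If $b^*>n$, all rounds and the subset construction together cost $n^{O(n)}\le n^{O(b^*)}$ times a polynomial. $\blacksquare$

Proposition 4 uses only property 2 of Proposition 1. It does not depend on the decisions that the supervisor has to make, so the method applies to other observation problems.

**Corollary 1.** Suppose that the languages of two nondeterministic finite automata, with $n$ states in total, are separated by a complete deterministic automaton with $k$ states. Then a deterministic separator can be constructed in time $2^{O(k^{3/2}\sqrt n\log n)}$ times a polynomial in the input length. $\Box$

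*Proof:* Let $Q$ be the disjoint union of the state sets, $Q_0$ the set of initial states, and $U\sigma$ the usual successor set. Call a set consistent if it does not contain final states of both automata. For a state $y$ of the separator, let $K(y)$ consist of the states in $Q$ reached by words that lead to $y$. These cells are consistent and satisfy property 2 of Proposition 1. The algorithm of Theorem 2 therefore finds a consistent coarse observer within the stated time. Declare a state of that observer accepting iff it contains a final state of the first automaton. $\blacksquare$

Theorem 2 cannot be strengthened to return a minimum implementation unless ETH fails. This follows from the usual link between reduction and graph partitioning [3]. Given a graph, let distinct uncontrollable events lead from the initial state to one state per vertex. For each edge, introduce a controllable event that leads from its two endpoints to a terminal state, and let $S$ disable it at exactly one endpoint. Let all events be observable and all states marked. A three-state implementation exists iff the graph is 3-colorable, and ETH excludes deciding this in time $2^{o(n)}$ [22].

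## IV. Information that cannot be dispensed with

We first show that the trade-off in Theorem 1 is nearly exact. No complexity assumption is needed.

**Theorem 3.** For all integers $b,\ell\ge1$ there is an instance with $n=2+\ell(4b+1)$ whose minimum implementations have two states, with the following property. Suppose that a list of coarse observers, each with at most $2^b$ states, contains for every two-state implementation a member that fits inside it. Then the list has at least $2^\ell=2^{(n-2)/(4b+1)}$ members. $\Box$

*Proof:* Take Example 1 with $r=2b$, and let $O$ be a member of the list. Say that $O$ *resolves* $(i,j)$ if none of its states contains both $(i,j,0)$ and $(i,j,1)$.

Fix $i$. Every set $U_{i,J}$ lies in a state of $O$. If $J$ and $J'$ differ at an index $j$ for which $(i,j)$ is resolved, no state contains both $U_{i,J}$ and $U_{i,J'}$. Hence $O$ resolves $(i,j)$ for at most $b$ values of $j$.

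If $O$ fits inside $R_\pi$, it resolves $(i,\pi(i))$ for every $i$. So $O$ fits inside at most $b^\ell$ of the $(2b)^\ell$ implementations $R_\pi$. $\blacksquare$

For fixed $k\ge2$, Theorems 1 and 3 give a product law. In the worst case, the number of bits that select an observer times the number of bits that it stores is $n$, up to a factor $O(\log^2n)$. Taking $b=\ell$ shows that a list serving all two-state implementations can require $2^{\Omega(\sqrt n)}$ states in total.

Theorem 3 does not restrict algorithms that work in some other way. To treat those, we relate the memory of an implementation to constraint satisfaction.

A *constraint system* $\Psi$ of arity $h$ has a set $\Pi$ of variables, a set $\Omega$ of values, and a nonempty list of constraints. Each constraint involves between $1$ and $h$ variables, and is given by a nonempty list of allowed assignments to them. Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints satisfied by one assignment.

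**Proposition 5.** From $\Psi$ one can construct an instance, in time polynomial in $|\Pi|$, $|\Omega|$ and the total length of the lists, with the following properties.

1. $S$ has two states, there is one controllable event, this event is observable, and an implementation exists.
2. If $\mathrm{val}(\Psi)=1$, some implementation has at most three states.
3. Every implementation $R$ satisfies $\log|R|\ge\mathrm{val}(\Psi)^{-1/h}$. $\Box$

*Proof:* Let $\Lambda=\Pi\times\Omega$ be the set of *labels*. We first build a directed multigraph with vertex set $V$ and two special vertices $\bot$ and $\top$. For each constraint with allowed assignments $\alpha_1,\dots,\alpha_r$, add a chain
$$\bot=v_0,\ v_1,\ \dots,\ v_r=\top$$
with new interior vertices. For each $i$ and each variable $p$ of the constraint, add an arc from $v_{i-1}$ to $v_i$ with label $(p,\alpha_i(p))$.

The plant has state set $V\cup(V\times\Lambda\times\{0,1\})\cup\{x_f\}$. Its initial state is $\bot$, and all states are marked. The transitions are:

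- $u_\lambda$ leads from each $v\in V$ to $(v,\lambda,0)$;
- $s_\lambda$ leads from $(v,\lambda,b)$ to $(v,\lambda,1)$, and is selflooped at $(v,\lambda',b)$ whenever $\lambda'\ne\lambda$ has the same variable as $\lambda$;
- for an arc $e$ from $v'$ to $v''$ with label $\lambda$, the event $r_e$ leads from $(v,\lambda,0)$ to $v$ for every $v\in V$, and from $(v',\lambda,1)$ to $v''$;
- $f$ leads from $\top$ to $x_f$;
- $c$ is selflooped at $\bot$ and at $x_f$.

The unobservable events are $f$ and the events $u_\lambda$. Only $c$ is controllable. The supervisor $S$ has two marked states and disables $c$ after $f$. So $H$ is $G$ without the selfloop at $x_f$. A set is inconsistent iff it contains both $\bot$ and $x_f$.

1\. *Existence.* Apart from $c$ and $f$, a string that ends in $V\cup\{x_f\}$ consists of *rounds*. A round is an event $u_\lambda$, then some $s$-events for the variable of $\lambda$, and then an event $r_e$ where $e$ has label $\lambda$. Call the round *active* if it contains $s_\lambda$. An active round moves the plant along $e$. An inactive round returns it to the vertex where the round began.

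Since $r_e$ reveals $\lambda$, the observation determines which completed rounds were active. No arc enters $\bot$, so a string ending at $\bot$ has no active round. A string ending at $x_f$ has at least one. Hence every estimate is consistent, and Proposition 2 gives an implementation.

2\. *Three states.* Let $\alpha$ satisfy all constraints, and call a label $(p,a)$ *true* if $\alpha(p)=a$. Define $R$ with marked states $0,1,2$ and initial state $0$:

- $s_\lambda$ leads from $0$ to $1$ if $\lambda$ is true;
- $r_e$ leads from $1$ to $2$ if the label of $e$ is true, and from $1$ to $0$ otherwise;
- $c$ is disabled at $2$, and all remaining transitions are selfloops.

This supervisor is feasible, and it never leaves state $2$. Consider a round with label $\lambda$ that starts with $R$ in state $0$. If $\lambda$ is false, the round ends with $R$ in state $0$. If $\lambda$ is true, it is the only true label of its variable. The round then ends in state $2$ if it is active, and in state $0$ otherwise.

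Thus $R$ is in state $0$ whenever the plant is at $\bot$. To reach $x_f$, the plant must traverse the whole chain of some constraint. One step of that chain corresponds to the restriction of $\alpha$, and all arcs of that step have true labels. So $R$ is in state $2$ whenever the plant is at $x_f$. Hence $R$ is an implementation.

3\. *Lower bound.* Let $R$ be any implementation. Among the states $y$ with $\bot\in K(y)$, choose one for which $V_0=K(y)\cap V$ is largest. By Proposition 1, $K(y)$ contains $V_0\times\Lambda\times\{0\}$. Also $\top\notin V_0$, since otherwise $K(y)$ would contain both $\bot$ and $x_f$.

For a variable $p$, let $\Lambda_p$ be the set of labels with variable $p$ that occur on arcs from $V_0$ to $V\setminus V_0$. For $J\subseteq\Lambda_p$, let $y_J$ be the state reached from $y$ by the events $s_\lambda$, $\lambda\in J$, in a fixed order. These events are uncontrollable, so $y_J$ is defined. For all $v\in V_0$ and $\lambda\in\Lambda_p$, the cell $K(y_J)$ contains $(v,\lambda,1)$ if $\lambda\in J$, and contains $(v,\lambda,0)$ if $\lambda\notin J$.

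We claim that the states $y_J$ are distinct. Suppose that $y_J=y_{J'}$ and $\lambda\in J\setminus J'$. Take an arc $e$ with label $\lambda$ from $v'\in V_0$ to $v''\notin V_0$. The cell $K(y_J)$ contains $(v',\lambda,1)$, and it contains $(v,\lambda,0)$ for every $v\in V_0$. Therefore
$$K(\eta(y_J,r_e))\supseteq V_0\cup\{v''\},$$
contrary to the choice of $y$. This proves the claim, so $|\Lambda_p|\le\log|R|$ for every $p$.

The chain of each constraint starts in $V_0$ and ends outside it. Hence $v_{i-1}\in V_0$ and $v_i\notin V_0$ for some $i$, and then $(p,\alpha_i(p))\in\Lambda_p$ for every variable $p$ of the constraint. Give each variable $p$ the value in an independent uniformly random label from $\Lambda_p$, or an arbitrary value if $\Lambda_p$ is empty. Each constraint is satisfied with probability at least $(\log|R|)^{-h}$. Thus $\mathrm{val}(\Psi)\ge(\log|R|)^{-h}$. $\blacksquare$

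We combine Proposition 5 with two published theorems on probabilistically checkable proofs. Each maps a 3-CNF formula of length $\nu$, in polynomial time, to polynomially many constraints of arity at most $h$ that can be evaluated in polynomial time. In both, $|\Omega|\le\nu^{O(1)}$. If the formula is satisfiable, all constraints can be satisfied. Otherwise no assignment satisfies more than a fraction $\delta$ of them. The parameters are:

- **(P1)** For each fixed $\varepsilon\in(0,1)$: $h=O(1)$ and $\delta=2^{-(\log\nu)^{1-\varepsilon}}$. See [19] and [20, Theorem 1.5].
- **(P2)** For some constants $c_1\ge1$ and $c_2>0$: $h=\lceil(\log\log\nu)^{c_1}\rceil$ and $\delta=\nu^{-c_2}$. See [20, Theorem 1.4].

The Sliding Scale Conjecture [21] would give $h=O(1)$ and $\delta=\nu^{-\Omega(1)}$ together. ETH implies that satisfiability of 3-CNF formulas cannot be decided in time subexponential in the number of variables [22].

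**Theorem 4.** Consider instances in which $S$ has two states, the only controllable event is observable, and an implementation exists.

1. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances that have an implementation with at most three states from instances in which every implementation has at least $2^{2^{(\log n)^{1-\varepsilon}}}$ states.
2. Assume ETH. There is a constant $\kappa$ such that no algorithm returns an implementation in time $2^{n^{1/(\log\log n)^\kappa}}$, times a polynomial in the input length, on all instances that have an implementation with at most three states.
3. Assume ETH and the Sliding Scale Conjecture. Then statement 2 holds with the bound $2^{n^\gamma}$ for some constant $\gamma>0$.

All three statements hold for a fixed alphabet of six events if "at most three states" is replaced by "multiplicity at most three". $\Box$

*Proof:* Apply (P1), (P2) or the conjecture to a formula of sufficiently large length $\nu$. List the allowed assignments of every constraint, which takes time $\nu^{O(h)}$. If a list is empty, the formula is unsatisfiable. In that case use instead the system with one variable $p$, with $\lceil1/\delta\rceil$ values, and with a constraint $p=a$ for each value $a$. Its value is at most $\delta$.

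Proposition 5 now gives an instance of length $\nu^{O(h)}$. For a satisfiable formula, three states suffice. For an unsatisfiable one, every implementation has $\log|R|\ge\delta^{-1/h}$.

For statement 1, use (P1) with $\varepsilon/2$. The reduction takes polynomial time, $\log n=O(\log\nu)$, and for large $\nu$ we have
$$\delta^{-1/h}=2^{(\log\nu)^{1-\varepsilon/2}/h}\ge2^{(\log n)^{1-\varepsilon}}.$$

For statements 2 and 3, let $t=\lfloor\min\{\delta^{-1/h},\nu^{1/4}\}\rfloor$. We first check that the supposed algorithm takes time $2^{o(t)}$ on instances that come from satisfiable formulas.

For statement 2, use (P2) and any $\kappa>2c_1$. Here $\log t=\Theta((\log\nu)/h)$. The function $\log n/(\log\log n)^\kappa$ is eventually increasing, and $n\le\nu^{O(h)}$. So the logarithm of the exponent in the running time is at most
$$O\!\left(\frac{h\log\nu}{(\log\log\nu)^\kappa}\right)=o\!\left(\frac{\log\nu}{h}\right).$$
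The exponent is therefore $o(t)$. The polynomial factor $\nu^{O(h)}$ is also $2^{o(t)}$. For statement 3, we have $t=\nu^{\Omega(1)}$ and $n\le\nu^{O(1)}$, so a sufficiently small $\gamma$ gives the same conclusion.

Run the algorithm for $2^t-1$ steps, and accept iff it has returned an implementation. Feasibility and control equivalence can be checked in polynomial time. Satisfiable formulas are accepted. Unsatisfiable ones are rejected, because their implementations have at least $2^t$ states and cannot be written down in the time allowed. The whole procedure takes time $2^{O(\nu^{1/4})}$. After duplicate clauses are removed, a formula with $v$ variables has $\nu=O(v^3\log v)$, so this time is $2^{o(v)}$. This contradicts ETH.

It remains to fix the alphabet. Encode the events $s_\lambda$ and $r_e$ by distinct words of a common logarithmic length over two observable uncontrollable events. Encode the events $u_\lambda$ in the same way over two unobservable uncontrollable events. Keep $f$ and $c$. At each plant state, replace the encoded outgoing transitions by the prefix tree of their code words, with all new states marked. The instance grows polynomially, and $S$ still only disables $c$ after $f$.

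An implementation of the original instance yields one of the encoded instance that also stores the unfinished observable code word. Unused code words leave the original state unchanged. Each closed-loop state determines the unfinished word, so a three-state implementation yields one of multiplicity at most three. Conversely, an implementation of the encoded instance yields one of the original instance with no more states, by letting each event act as its code word does. Both sides of the reduction are therefore preserved. $\blacksquare$

In these instances the minimum supervisor under full observation has exactly two states, and it is given as part of the input. The comparison in [4] says that partial observation can only increase this number. Theorem 4 shows that it is NP-hard to tell an increase of at most one state from an increase beyond every quasi-polynomial in $n$.

## V. Conclusions

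We have shown that the full state estimate is not needed to construct a supervisor under partial observation, provided that an implementation of bounded multiplicity exists. It is then enough to search through $O(\sqrt n\log n)$ bits of hints and to keep $O(\sqrt n\log n)$ bits of the estimate. For lists of coarse observers that serve every such implementation, this balance is optimal up to logarithmic factors. For arbitrary algorithms, ETH rules out an exponent of $n^{1/(\log\log n)^\kappa}$, already at multiplicity three. The exact exponent for arbitrary algorithms remains open, as does the best dependence on the multiplicity.
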